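# A coefficient threshold for aggregated cutting planes in the capacitated arc routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belenguer and Benavent bound the Capacitated Arc Routing Problem (CARP) with one aggregated variable per edge and inequalities whose coefficients are 0, 1 or 2. We study how far further inequalities in these variables can improve the bound, when the fleet size is unrestricted.

Consider graphs with at most $n$ nodes, and impose *every* valid inequality whose non-zero coefficients lie between 1 and $M$. We prove that the worst-case ratio of the optimal cost to the resulting linear programming bound tends to 1 if and only if $M/n\to\infty$. If $M=o(n)$, the ratio is at least $2-o(1)$, and at least $\mathrm e/(\mathrm e-1)-o(1)$ for unit demands, even under integrality and parity constraints.

We then add elementary route variables, all strong capacity inequalities, and all cuts that depend on the service of at most $r$ edges. If $Mr^2=o(n)$, this linear program still has worst-case ratio at least $3/2-o(1)$ for unit demands. All the examples are planar Eulerian graphs in which every edge is required.

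**Scope and Purpose**

Lower bounds are used to certify routes for refuse collection, winter gritting and similar services. They are usually improved by finding a new family of valid inequalities, typically with small coefficients. We give a limit that applies to all such families in the aggregated variables, known or unknown, and we determine the coefficient size at which this limit disappears. No complexity assumption is used.

*Keywords:* Arc routing; Cutting planes; Lower bounds; Worst-case analysis

## 1. Introduction

In the CARP, introduced by Golden and Wong [1], vehicles of equal capacity leave a depot and service the edges of a graph that have positive demand, at minimum total cost.

Belenguer and Benavent [2] proposed a relaxation whose variables count the traversals of each edge without service. They combined Capacity and Odd Edge Cutset constraints with three classes of Disjoint Paths inequalities. The average gap was below 1% on three sets of instances and 2.4% on a fourth. They left open how to obtain a complete formulation in these variables. Later methods use column generation, usually together with cuts [3–6].

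The closest worst-case results that we know concern particular constraints. For splittable demands on trees, the ratio of the optimum to the capacity bound can approach $4/3$ (Asano et al. [7]) and never exceeds it (Becker [8]). Blauth et al. [9, Section 7] discuss constant upper bounds for the capacity relaxation in node routing. Demands slightly above half the capacity give a well-known ratio of 2, but that example is repaired by one 0/1 inequality with a bin packing right-hand side. Finally, approximation within a factor below $3/2$ is NP-hard [1]. That result uses non-unit demands and does not limit inequalities that are hard to identify.

Outside arc routing, Goemans [10] compared classes of travelling salesman inequalities by their worst-case strength. Dey et al. [11] studied the closure under all sparse inequalities, and Hojny [12] showed that strong formulations of some 0/1 sets need large coefficients.

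Here we analyse all valid aggregated inequalities with a given range of coefficients at once. We place no restriction on their number, support or right-hand side, or on the effort needed to find them. We are not aware of an earlier result of this kind for the CARP.

Section 2 defines the bounds. Section 3 constructs instances on which small coefficients fail, and Section 4 shows that coefficients growing faster than $n$ suffice. Section 5 treats relaxations with route variables.

## 2. Aggregated variables and small coefficients

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and a depot. Each edge has a cost $c_e\ge0$ and a demand $0\le d_e\le C$. The edges of positive demand are *required* and form the set $R$. For a vector $a$ and $F\subseteq E$, write $a(F)=\sum_{e\in F}a_e$.

A *route* is a closed walk from the depot that services some of the edges it traverses, each at most once, with total demand at most $C$. Its other traversals are *deadheading*. A *solution* consists of any number of routes that together service each required edge exactly once.

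The aggregated vector $z$ of a solution counts the deadheading traversals of each edge. The solution costs
$$\operatorname{cost}(z)=c(R)+c\cdot z,$$
and OPT denotes the least such cost.

An inequality $a\cdot z\ge b$ is *valid* if every solution satisfies it. A vehicle may go back and forth on any edge arbitrarily often, so validity implies $a\ge0$. For an integer $M\ge1$, call the inequality *$M$-small* if, after positive scaling,
$$a_e\in\{0\}\cup[1,M]\qquad\text{for all }e\in E.$$
We define
$$\mathrm{LP}_M=\min\{\operatorname{cost}(z):\ z\ge0,\ z\text{ satisfies all valid $M$-small inequalities}\}.$$
Let $\mathrm{IP}_M$ be the same minimum over the integer vectors $z$ for which $R$, together with $z_e$ copies of each edge $e$, has even degree at every node. Then $\mathrm{LP}_M\le\mathrm{IP}_M\le\mathrm{OPT}$.

All the inequalities in [2] are 2-small, so the algorithm of [2] returns at most $\mathrm{LP}_2$, even with exact identification procedures. Moreover, Chvátal–Gomory and split cuts derived from valid $M$-small inequalities, of any rank, cannot give a bound above $\mathrm{IP}_M$. Neither can branching on $z$ with these cuts.

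## 3. Instances on which small coefficients fail

### 3.1. Corridors

A *$(p,N)$-corridor* has *hubs* $u_0,\dots,u_N$. Consecutive hubs are joined by a *bundle* of $2p+1$ *links*, numbered $0,\dots,2p$. Each link is a path of two edges with its own middle node. The links numbered $j$ form *lane* $j$, and lane 0 is called the *spine*. One further edge, the *highway*, joins $u_0$ to $u_N$.

Unless stated otherwise, every edge has demand 1, link edges cost 1, and the highway costs $2N$. The corridor then has $(2p+2)N+1$ nodes, total demand $(4p+2)N+1$ and total cost $(4p+4)N$. All its degrees are even.

A *chain* is a sequence of corridors joined end to end, starting at the depot, with some cycles (*petals*) attached at the last hub. The corridors and petals are its *blocks*. We require that the parameter $p$ of each corridor equal the number of blocks beyond it, that is, the later corridors and all the petals. A chain is planar and Eulerian.

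**Lemma 3.1.** *Consider a chain with all edges required, and let $s$ be the sum of the parameters $p$ of its corridors. Suppose that each block has demand at most $C-\sigma$, where $\sigma\ge4sM$. Let $z^*_e=2$ on the spine edges and $z^*_e=0$ elsewhere. Then $z^*$ satisfies every valid $M$-small inequality. In particular, $\mathrm{IP}_M\le\operatorname{cost}(z^*)$.*

**Proof.** Let $a\cdot z\ge b$ be valid, with $a_e\in\{0\}\cup[1,M]$. Let $A$ be the sum of the coefficients of all spine edges, so that $a\cdot z^*=2A$. It suffices to find a solution with $a\cdot z\le2A$. We use one vehicle per block.

Suppose that $A\ge sM$. Each vehicle deadheads along the highways to its block, services the block by an Euler tour, and returns along the highways. There are $2s$ deadheading traversals, so $a\cdot z\le2sM\le2A$.

Suppose that $A<sM$. Mark each bundle whose spine link has an edge with a positive coefficient. Fewer than $sM$ bundles are marked. In each corridor, number the vehicles that must cross it $1,\dots,p$. In a marked bundle, vehicle $i$ services link $2i-1$ on its way out and link $2i$ on its way back. In an unmarked bundle it deadheads along the spine. This adds less than $4sM\le\sigma$ to its load.

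The edges left in each corridor include the spine and form a connected even graph. The vehicle of that corridor services them by an Euler tour. Petals are serviced as before. All deadheading is now on edges with coefficient zero, so $a\cdot z=0$. □

### 3.2. General demands

**Theorem 3.2.** *For all integers $M\ge1$ and $p\ge2$, there is a chain with at most $4p^3M$ nodes for which*
$$\mathrm{OPT}\ge(2-5/p)\,\mathrm{IP}_M .$$

**Proof.** Set $N=p^2M$, $\sigma=4pM$ and $C=8pN$. Take one $(p,N)$-corridor and $p$ triangular petals. The edges of each triangle have cost 0 and demands $C-\sigma-2$, 1 and 1. Call the first of them *heavy*. There are $(2p+2)N+1+2p\le4p^3M$ nodes. Each block has demand at most $C-\sigma$, so Lemma 3.1 gives
$$\mathrm{IP}_M\le(4p+4)N+4N.$$

The heavy edges have demand above $C/2$, so they belong to $p$ different routes. Each of these routes crosses the corridor twice, at cost at least $4N$, and services at most $\sigma+2$ link edges. At most one of them services the highway. Since $p\sigma=4N$ and $2p\le N$, every solution satisfies
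$$c\cdot z\ \ge\ p(4N-\sigma-2)-2N\ \ge\ (4p-7)N. \tag{1}$$
Thus $\mathrm{OPT}\ge(8p-3)N$, and $(8p-3)/(4p+8)\ge2-5/p$. □

Note that $c\cdot z^*=4N$. If only deadheading is counted, as in the objective function of [2], the ratio is therefore at least $p-2$, which is unbounded.

**Example 1.** Take $M=2$ and $p=10$, so that $N=200$ and $c(R)=8800$. No collection of valid inequalities with coefficients 0, 1 and 2 proves a bound above 9600. By the first inequality in (1), every solution costs at least 15580. That inequality has coefficient 1 on the link edges and 400 on the highway. □

### 3.3. Unit demands

With unit demands there are no heavy edges. We use instead a sequence of corridors of decreasing width. The resulting harmonic sums resemble those in the triangular example of Karp et al. [13] for on-line matching.

**Theorem 3.3.** *For all integers $M\ge1$ and $K\ge3$, there is a chain with unit demands and at most $K^4M$ nodes for which*
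$$\mathrm{OPT}\ge\Big(\frac{\mathrm e}{\mathrm e-1}-o(1)\Big)\mathrm{IP}_M ,$$
*where $o(1)$ tends to zero as $K\to\infty$, uniformly in $M$.*

**Proof.** Set $T=K^3M$, $C=2T$ and $\sigma=2K^2M$. There are no petals. Starting from the depot, the corridors are indexed $k=K,K-1,\dots,1$. Corridor $k$ has parameters $p=k-1$ and $N_k=\lfloor(C-\sigma)/(4k)\rfloor$. Its length $\ell_k=2N_k$ satisfies
$$(1-2/K)\,T/k\le\ell_k\le T/k. \tag{2}$$
Its demand and its cost are both at most $4kN_k\le C-\sigma$. The chain has $1+\sum_k2kN_k\le K^4M$ nodes, and $s=K(K-1)/2$. Lemma 3.1 gives
$$\mathrm{IP}_M\le KC+2\sum_k\ell_k=(1+o(1))KC. \tag{3}$$

A link edge joins nodes at distances $t$ and $t+1$ from the depot, for some $t$, which we call its *level*. Let $m_j$ be the number of link edges of level at least $jT$. We claim that
$$\mathrm{OPT}\ge\sum_{j\ge0}m_j. \tag{4}$$

Take a solution and replace each highway traversal by a traversal of the corresponding spine, at the same cost. Fix a route and an index $j$. If the route services a link edge of level at least $(j+1)T$, it makes at least $2T=C$ traversals at levels in $[jT,(j+1)T)$. Otherwise, all the link edges of level at least $jT$ that it services lie in that range. In either case, it makes at least as many traversals in the range as it services link edges of level at least $jT$. Summing over routes and over $j$ proves (4).

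By (2), corridor $k$ starts at distance at least $(1-2/K)\,T\ln\frac{K+1}{k+1}$ from the depot. It has
$$(2k-1)\ell_k\ge(1-2/K)\big(1-1/(2k)\big)C$$
link edges. For fixed $j$, at least $(\mathrm e^{-j}-o(1))K$ corridors therefore start at distance $jT$ or more, and $m_j\ge(\mathrm e^{-j}-o(1))KC$. Apply this to any fixed number of terms of (4), and compare with (3). The result follows because $\sum_{j\ge0}\mathrm e^{-j}=\mathrm e/(\mathrm e-1)$. □

Lemma 3.1 does not involve the costs. Hence, with an arbitrarily small loss in Theorems 3.2 and 3.3, we may make all costs positive and each highway the unique shortest path between its endpoints.

### 3.4. Coefficients proportional to the number of nodes

The next result shows that a gap remains when $M$ is any constant multiple of $n$.

**Theorem 3.4.** *Let $N\ge4$, $L\ge2$ and $1\le M\le NL/16$ be integers. There is an instance with $4(N+L)+3$ nodes for which $\mathrm{OPT}\ge\big(1+\frac1{30L}\big)\mathrm{LP}_M$.*

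**Proof.** Take a $(1,N+L)$-corridor with modified data. In $N$ *short* bundles each edge costs 1, and in $L$ *long* bundles each edge costs $N$. The highway costs $\ell=2N(L+1)$. Every corridor edge has demand equal to its cost, and $C=4\ell$ is the total demand of the corridor. Attach at the last hub a triangle with zero costs and demands $C-5N-2$, 1 and 1. As before, call its first edge heavy.

Let $\bar z$ equal 1 on the short spine edges, $2(1-1/L)$ on the long spine edges, and 0 elsewhere. Then $c\cdot\bar z=4NL-2N$ and $\operatorname{cost}(\bar z)=12NL+6N\le15NL$.

Let $a\cdot z\ge b$ be valid, with $a_e\in\{0\}\cup[1,M]$. Let $A$ and $A'$ be the sums of its coefficients on the short and long spine edges, so that $a\cdot\bar z=A+2(1-1/L)A'$. We give a solution with $a\cdot z\le a\cdot\bar z$. One vehicle services the triangle and has $5N$ units of capacity to spare. It crosses the corridor as follows.

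- If $A'\ge2M$, it deadheads the highway twice. Then $a\cdot z\le2M\le A'\le a\cdot\bar z$.
- If $A\le N/4$, it services links 1 and 2 in the at most $N/4$ short bundles with a positive spine coefficient. It does the same in the long bundle whose spine coefficients have the largest sum. Elsewhere it deadheads the spine. Then $a\cdot z\le2(1-1/L)A'$.
- Otherwise, it services links 1 and 2 in all the short bundles and deadheads the spine in the long ones. Then $a\cdot z=2A'\le a\cdot\bar z$, because $2A'/L<4M/L\le N/4<A$.

In each case a second vehicle services the remaining edges by an Euler tour. Hence $\mathrm{LP}_M\le\operatorname{cost}(\bar z)$.

To bound OPT, note that each bundle defines two cuts. One consists of the highway and the first edges of the three links, and the other of the highway and their second edges. Give each cut a weight equal to the cost of one of its link edges. The weights sum to $\ell$, so $c\cdot z$ is the weighted sum of $z(F)$ over these cuts $F$.

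In a solution, each $z(F)$ is even. The route servicing the heavy edge has at most $5N+2<\ell$ units of capacity left, so it cannot service the highway. Thus $z(F)=0$ only if this route services two link edges of $F$. Such cuts have total weight at most $(5N+2)/2$. Therefore
$$c\cdot z\ge2\ell-5N-2=c\cdot\bar z+N-2\ge c\cdot\bar z+N/2,$$
which proves the result. □

## 4. Coefficients that are large enough

We split the costs according to distance from the depot, and use one inequality for each range of distances. Shifted geometric ranges were used in vehicle routing by Adamaszek et al. [14]. Here they make the coefficient size independent of the costs, the demands and the number of vehicles.

**Theorem 4.1.** *Let $0<\varepsilon<1/2$, $g=(2/\varepsilon)^{1/\varepsilon}$ and $M\ge4gn/\varepsilon$. Every instance with $n$ nodes satisfies*
$$\mathrm{OPT}\le\frac{1+\varepsilon}{1-2\varepsilon}\,\mathrm{LP}_M .$$

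**Proof.** Regard each edge $e=(u,v)$ as a segment of length $c_e$, and let the *height* $h(x)$ of a point be its distance from the depot. Along $e$, the height rises with slope 1 to a *peak* of height
$$h_e=\big(h(u)+c_e+h(v)\big)/2,$$
and then falls with slope $-1$. Either part may be empty. From the peak, the depot is reached at cost $h_e$ through either endpoint. Required edges with $h_e=0$ can be serviced at no cost, and we ignore them.

Let $z$ be feasible for $\mathrm{LP}_M$. For $t>0$, put $R_t=\{e\in R:\ t\le h_e<gt\}$. Let $w^t_e$ be the length of the part of $e$ whose height lies in $[\varepsilon t,2gt]$. We claim that $R_t$ can be serviced by routes of total cost $\Gamma_t$, where
$$(1-2\varepsilon)\,\Gamma_t\le w^t(R)+w^t\cdot z. \tag{5}$$

*Step 1: the inequality.* Write $w=w^t$, $\eta=\varepsilon t/n$ and $a_e=\lfloor w_e/\eta\rfloor$. Since $w_e\le4gt$, the $a_e$ are integers between 0 and $M$. Choose a solution whose aggregated vector $z'$ minimizes $a\cdot z'$. Taking this minimum as the right-hand side gives a valid $M$-small inequality. Hence
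$$\eta\,a\cdot z'\le\eta\,a\cdot z\le w\cdot z.$$

We may assume that each route of this solution has at most $2(n-1)$ deadheading traversals. To see this, fix a spanning tree of the multigraph of the route. Repeatedly delete cycles of deadheading edges outside the tree, counting two parallel copies as a cycle. The multigraph stays connected and even, and $a\cdot z'$ does not increase. At the end, the deadheading edges outside the tree form a forest.

Keep only the routes that service an edge of $R_t$, and let $q$ be their number. Their total $w$-length is at most
$$w(R)+\eta\,a\cdot z'+2n\eta q\le w(R)+w\cdot z+2\varepsilon tq. \tag{6}$$

*Step 2: the routes.* Let each kept route service only its edges of $R_t$. Cut it into pieces at the peaks of these services. Consider a piece between consecutive peaks, on edges $e$ and $f$. If it stays at heights in $[\varepsilon t,2gt]$, its cost equals its $w$-length, and we leave it unchanged.

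Otherwise, replace it by a walk that completes $e$, takes shortest paths to the depot and then to the start of $f$, and continues to the peak of $f$. This walk costs $h_e+h_f$.

- If the old piece went below $\varepsilon t$, its $w$-length was at least $h_e+h_f-2\varepsilon t\ge(1-\varepsilon)(h_e+h_f)$.
- If it went above $2gt$, its $w$-length was at least $4gt-h_e-h_f\ge h_e+h_f$.

The first and last pieces each join the depot to a peak, say on $e$, and have $w$-length at least $(1-\varepsilon)h_e$. Replace them in the same way by walks of cost $h_e$.

We obtain $q$ routes servicing $R_t$. If $\Gamma_t$ is their total cost, then $(1-\varepsilon)\Gamma_t$ is at most the right-hand side of (6). Each route reaches height $t$, so $2tq\le\Gamma_t$. This proves (5).

*Step 3: the ranges.* Choose $\theta$ uniformly in $[0,1)$ and let $t_j=g^{j+\theta}$ for $j\in\mathbb Z$. The sets $R_{t_j}$ partition the required edges with $h_e>0$. For any positive height, the expected number of intervals $[\varepsilon t_j,2gt_j]$ containing it is $\log_g(2g/\varepsilon)=1+\varepsilon$. Hence the expectation of $\sum_jw^{t_j}_e$ is $(1+\varepsilon)c_e$.

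Summing (5) over the non-empty sets $R_{t_j}$ and taking expectations gives $(1-2\varepsilon)\mathrm{OPT}\le(1+\varepsilon)\operatorname{cost}(z)$. □

**Corollary 4.2.** *Let $M=M(n)$, and let $\gamma(n)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}_M$ over instances with at most $n$ nodes and $\mathrm{OPT}>0$.*

(i) *$\gamma(n)\to1$ if and only if $M/n\to\infty$.*

(ii) *If $M=o(n)$, then $\liminf\gamma(n)\ge2$. Restricted to unit demands, the lower limit is at least $\mathrm e/(\mathrm e-1)$. Both bounds also hold with $\mathrm{IP}_M$ in place of $\mathrm{LP}_M$.*

**Proof.** If $M/n\to\infty$, apply Theorem 4.1 with each fixed $\varepsilon$. Otherwise there is an integer $\Lambda\ge1$ with $M\le\Lambda n$ for infinitely many $n$. For large such $n$, apply Theorem 3.4 with $N=\lfloor n/8\rfloor$ and $L=256\Lambda$. This proves (i).

For (ii), take $p=\lfloor(n/(4M))^{1/3}\rfloor$ in Theorem 3.2 and $K=\lfloor(n/M)^{1/4}\rfloor$ in Theorem 3.3. □

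## 5. Relaxations with route variables

Column generation can imply aggregated inequalities with large coefficients, so Section 3 does not by itself limit its strength.

For a route $\rho$, let $R_\rho$ be the set of edges that it services and $z^\rho$ its deadheading vector. The set partitioning relaxation minimizes $\operatorname{cost}(z)$ subject to
$$z=\sum_\rho\lambda_\rho z^\rho,\qquad\sum_{\rho:\,e\in R_\rho}\lambda_\rho=1\quad(e\in R),\qquad\lambda\ge0. \tag{7}$$
Our routes are elementary, since none services an edge twice. Allowing non-elementary routes can only weaken the bound.

Let $\mathrm{SP}_{M,r}$ be the value of this linear program after adding three families:

(a) all valid $M$-small inequalities on $z$;

(b) the strong capacity inequalities, as in Baldacci et al. [15],
$$\sum_{\rho:\,R_\rho\cap W\ne\emptyset}\lambda_\rho\ge\lceil d(W)/C\rceil\qquad(W\subseteq R);$$

(c) all inequalities $\sum_\rho\varphi(R_\rho\cap U)\lambda_\rho\le b$ that hold for every solution, where $U\subseteq R$, $|U|\le r$, and $\varphi$ is any real function with $\varphi(\emptyset)=0$.

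Family (c) contains all Chvátal–Gomory rank-1 cuts on at most $r$ of the service equations. These include the subset-row cuts of Jepsen et al. [16] on at most $r$ rows.

To handle (c) we need a fact about polynomials. It is a dual form of the argument used by Nisan and Szegedy [17] to bound approximate degree.

**Lemma 5.1.** *Let $r,k_0,P$ be positive integers with $\tau=2r^2k_0/P\le1/2$, and let $I=\{k_0,\dots,P\}$. There are real numbers $\xi_k$, $k\in I$, with $\sum_k|\xi_k|\le2\tau$, such that*
$$Q(k_0)=\sum_{k\in I}\xi_kQ(k)$$
*for every polynomial $Q$ of degree at most $r$ with $Q(0)=0$.*

**Proof.** Let $\|Q\|$ be the maximum of $|Q|$ on $[0,P]$, and let $m$ be its maximum on $I$. Markov's inequality for polynomials states that $|Q'|\le2r^2\|Q\|/P$ on $[0,P]$. Every point of $[0,P]$ is within $k_0$ of $I$. Thus $\|Q\|\le m+\tau\|Q\|$, and so $\|Q\|\le2m$.

Since $Q(0)=0$, we also have $|Q(k_0)|\le\tau\|Q\|\le2\tau m$. The functional $(Q(k))_{k\in I}\mapsto Q(k_0)$ therefore has norm at most $2\tau$ on a subspace of $(\mathbb R^I,\|\cdot\|_\infty)$. By the Hahn–Banach theorem it extends to $\mathbb R^I$ with the same norm. The coefficients of the extension are the $\xi_k$. □

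**Theorem 5.2.** *For all integers $M,r\ge1$ and $p\ge2$, there is a chain with unit demands and at most $18p^4r^2M$ nodes for which*
$$\mathrm{OPT}\ge(3/2-10/p)\,\mathrm{SP}_{M,r}.$$
*In particular, if $Mr^2=o(n)$, the worst-case ratio on at most $n$ nodes is at least $3/2-o(1)$.*

**Proof.** Set $N=p^2M$, $\sigma=4pM$, $P=16pr^2N$ and $C=P+\sigma$. Take one $(p,N)$-corridor and $p$ petals of $P$ edges each. In each petal, the two edges at the hub cost $2N$ and the others cost 0. All demands are 1.

There are $(2p+2)N+1+p(P-1)\le18p^4r^2M$ nodes, and $c(R)=(8p+4)N$. The corridor has at most $P$ edges, so Lemma 3.1 applies.

*Step 1: the optimum.* Consider a solution. The two expensive edges of a petal form a cut. If this cut is crossed more than twice, the deadheading on it costs at least $4N$. Otherwise, a single route services the whole petal. That route services at most $\sigma<P$ other edges, so it cannot service another whole petal. It also crosses the corridor twice.

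Allowing for the one service of the highway, we get $c\cdot z\ge p(4N-\sigma)-2N=(4p-6)N$. Hence
$$\mathrm{OPT}\ge(12p-2)N. \tag{8}$$

*Step 2: a point satisfying* (7) *and* (c). For $4N\le k\le P$, define a random solution. In petal $i$, choose a set $X_i$ of $k$ edges uniformly at random.

- Main route 0 services the spine and the highway.
- Main route $i\ge1$ services lanes $2i-1$ and $2i$. It goes round petal $i$ and services the edges outside $X_i$. Its load is $4N+P-k\le C$.
- Auxiliary route $i\ge1$ deadheads the highway in both directions and goes round petal $i$, servicing $X_i$.

Let $\alpha^k$ and $\omega^k$ be the expected incidence vectors of the main and auxiliary routes. The main routes together traverse each edge once, so $\alpha^k$ costs $c(R)$. The vector $\omega^k$ costs $8pN$.

Apply Lemma 5.1 with $k_0=4N$, so that $\tau=1/(2p)$. Put $\beta=\sum_k|\xi_k|\le1/p$, and define
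$$\mu=(1-\beta)(\alpha^{k_0}+\omega^{k_0})+\sum_k|\xi_k|(\alpha^k+\omega^k),$$
$$\lambda'=(1-\beta)\alpha^{k_0}+\sum_k|\xi_k|\alpha^k+\sum_k\big(|\xi_k|+(1-\beta)\xi_k\big)\omega^k .$$
The vector $\mu$ is a convex combination of solutions. The vector $\lambda'$ is non-negative and costs at most $c(R)+2\beta\cdot8pN\le(8p+20)N$. Their difference is
$$\lambda'-\mu=(1-\beta)\Big(\sum_k\xi_k\omega^k-\omega^{k_0}\Big). \tag{9}$$

Fix $U$ and $\varphi$ as in (c). Suppose that $U$ has $u$ edges in petal $i$, and let $Y$ be a set of $y\ge1$ of them. In falling factorial notation,
$$\Pr(X_i\cap U=Y)=\frac{(k)_y\,(P-k)_{u-y}}{(P)_u}.$$
This is a polynomial in $k$ of degree at most $r$ that vanishes at 0. As $\varphi(\emptyset)=0$, the same is true of $\sum_\rho\varphi(R_\rho\cap U)\omega^k_\rho$.

By (9) and Lemma 5.1, the left-hand side of (c) takes the same value at $\lambda'$ and at $\mu$. So $\lambda'$ satisfies (c). The case $|U|=1$ shows that it also satisfies the service equations in (7).

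*Step 3: family* (b). Define another random solution. Each petal is serviced by its own route, at cost $8N$, and the highway by a route of cost $4N$. Give each link edge one of $p$ colours, uniformly and independently. For each colour used, one route goes out and back along the spine and services each edge of that colour by a detour of cost 2 from a hub.

Let $\nu$ be the expected incidence vector of this solution. It costs at most $(20p+8)N$. The vector
$$\lambda=(1-2/p)\lambda'+(2/p)\nu$$
satisfies (7) and (c), and costs at most $(8p+44)N$.

Let $W\ne\emptyset$ meet exactly $j$ petals. If $j=0$, then $|W|\le C$ and (b) follows from (7). Suppose that $j\ge1$. No route used by $\lambda$ services edges in two petals. Hence the routes that service a petal edge of $W$ have total weight at least $j$. This proves (b) when $|W|\le jC$.

Otherwise $jC<|W|\le(j+1)P$, so the right-hand side of (b) is $j+1$. The set $W$ then contains more than $j\sigma$ corridor edges, and so at least $4p$ link edges. Each colour occurs in $W$ with probability at least $1-(1-1/p)^{4p}>1/2$. The colour routes service no petal edge, and they contribute at least $(2/p)(p/2)=1$. Thus (b) holds.

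*Step 4: family* (a). Add a deadheading trip out and back along the spine to every route that services the highway. These routes have total weight 1, so the cost increases by $4N$. The sets $R_\rho$ do not change, so the service equations, (b) and (c) still hold. Now $z\ge z^*$. Valid inequalities have non-negative coefficients, so (a) follows from Lemma 3.1.

We have shown that $\mathrm{SP}_{M,r}\le(8p+48)N$. By (8), the ratio is at least $(12p-2)/(8p+48)\ge3/2-10/p$. □

## 6. Concluding remarks

No family of aggregated inequalities with coefficient range $o(n)$ can give the relaxation of Belenguer and Benavent a worst-case guarantee below 2. A guarantee tending to 1 is possible exactly when the range grows faster than $n$. Theorem 4.1 is an existence result, since computing its right-hand sides means solving CARP instances.

The constants 2, $\mathrm e/(\mathrm e-1)$ and $3/2$ are lower bounds, and we have not shown that they are the exact worst-case ratios. The results concern globally valid cuts, and Theorem 5.2 concerns the bound before branching.

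On the instances of Theorem 3.2, the missing inequality (1) has a single large coefficient, on an edge that bypasses many short ones. This suggests first deriving inequalities with the deadheading on such edges fixed at zero, and then lifting them with no limit on the coefficients.
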